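# A short convergence proof for a hybrid steepest-descent scheme over split equilibrium and fixed point problems, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Khan and Kumam stated a strong convergence theorem for a hybrid steepest-descent scheme that minimizes a smooth, strongly convex function subject to a split equilibrium problem and finitely many multivalued demicontractive fixed point constraints. As printed, the theorem is false. We prove its conclusion for the same scheme under four additional conditions: demicontractivity for every selection, demiclosedness, a relation between the two step sizes, and a bound on the demicontractivity constant. Examples show that none of these can be deleted and that the bound is sharp, apart from the case of equality. The proof uses one descent estimate and one weak cluster point. It needs no prior bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. After a small change in the scheme, it covers every demicontractivity constant below 1, for suitably small relaxation parameters.

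**Key Words and Phrases:** Hybrid steepest descent, split equilibrium problem, demicontractive multivalued mapping, strong convergence, counterexample.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and let $\Phi:\mathcal H_1\to\mathbb R$ be convex and Gateaux differentiable, with derivative $F$. A point $p$ of a closed convex set $\Pi$ minimizes $\Phi$ over $\Pi$ exactly when
$$\langle Fp,u-p\rangle\ge 0\quad\text{for all }u\in\Pi. \tag{1.1}$$
Yamada's hybrid steepest-descent method [14] solves (1.1) when $F$ is Lipschitz and strongly monotone and $\Pi$ is the fixed point set of a nonexpansive mapping. It was extended to certain quasi-nonexpansive mappings by Yamada and Ogura [15], and to demiclosed demicontractive mappings by Maingé [10].

Arfat, Khan and Kumam [2] added equilibrium constraints in the sense of Blum and Oettli [6]. For a bifunction $G$ on a set $K$, write
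$$EP(G)=\{u\in K: G(u,v)\ge0\text{ for all }v\in K\}.$$
Their data are bifunctions $G_1,G_2$ on nonempty closed convex sets $\mathcal D\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$, a bounded linear operator $\ell:\mathcal H_1\to\mathcal H_2$, and multivalued mappings $S_1,\dots,S_N$ on $\mathcal D$. The feasible set is
$$\Pi=\Omega\cap\bigcap_{j=1}^N Fix(S_j),\qquad \Omega=\{u\in EP(G_1):\ell u\in EP(G_2)\}. \tag{1.2}$$
Their main result [2, Theorem 3.4] asserts that scheme (2.1) below converges strongly to the minimizer of $\Phi$ over $\Pi$.

*That statement cannot be proved as printed.* In Example 4.1(c), all its hypotheses hold and the iterates stay at a point outside $\Pi$. We prove its conclusion under the additional conditions (H1)–(H4) of Section 2, and show that none can be deleted. The argument in [2] itself uses these conditions or stronger ones (Remark 2.4). We retain or weaken each printed hypothesis.

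The closest general results are those of Aoyama and Kohsaka [1] and Cegielski [7] on sequences of quasi-nonexpansive operators. The proofs known to us in this area first bound the iterates and then deal with the failure of $\|t_n-p\|$ to be monotone. The second step uses Maingé's two-case argument [10], as in [2], or a lemma on real sequences such as those of Xu [13] and of Saejung and Yotkaew [11]. A recent lemma of this kind is [3, Lemma 3.1].

Our proof dispenses with both steps. Fix a ball about $p$, and consider the iterations that end outside it without reducing the squared distance to $p$ by a fixed multiple of the step size. Along these iterations, one inequality gives boundedness, vanishing residuals and, if there are infinitely many, a contradiction to (1.1). So there are only finitely many, and convergence follows by summation.

Several ingredients are known. Trapping iterates near the solution is classical for subgradient methods [12, Chapter 2]. Comparing the residual with the step size is a familiar device for split problems, where it is usually combined with Xu's lemma. The constant in (H4) comes from the composition rule for conically averaged and demicontractive operators in [4] and [8]. Planar examples showing that rule to be optimal are given in [8, Theorem 3.6].

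Section 2 sets out the scheme and hypotheses, Section 3 proves convergence, and Section 4 contains the counterexamples.

## 2. Preliminaries

Each $S_j$ assigns to $v\in\mathcal D$ a nonempty set $S_jv\subseteq\mathcal D$, and $Fix(S_j)=\{v:v\in S_jv\}$. Weak convergence is denoted by $\rightharpoonup$. We put $\vartheta=\|\ell\|^2$, the spectral radius of $\ell^*\ell$.

**Assumption 2.1.** For $(G,K)=(G_1,\mathcal D)$ and $(G_2,Q)$, and all $u,v,z\in K$:

- (A1) $G(u,u)=0$;
- (A2) $G(u,v)+G(v,u)\le0$;
- (A3) $\limsup_{k\downarrow0}G(kz+(1-k)u,v)\le G(u,v)$;
- (A4) $G(u,\cdot)$ is convex and lower semicontinuous.

Beyond textbook Hilbert space facts, we quote only the following result, which is needed to define the scheme.

**Lemma 2.2** ([9, Lemma 2.12]). *Let $G$ satisfy (A1)–(A4) on a nonempty closed convex subset $K$ of a real Hilbert space. For every point $z$ of the space and every $m>0$, there is exactly one $u=T^G_mz\in K$ with*
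$$G(u,v)+\tfrac1m\langle v-u,u-z\rangle\ge0\quad\text{for all }v\in K.$$
*Moreover, $Fix(T^G_m)=EP(G)$, and this set is closed and convex.*

**Lemma 2.3.** *In the setting of Lemma 2.2:*

1. *$\langle z-T_m^Gz,\ T_m^Gz-q\rangle\ge0$ for every $q\in EP(G)$.*
2. *If $\liminf m_k>0$, $T^G_{m_k}z_k\rightharpoonup u$ and $z_k-T^G_{m_k}z_k\to0$, then $u\in EP(G)$.*

*Proof.* Let $v=T_m^Gz$ and $v'=T_1^Gz'$. Test the defining inequality of each point at the other, add, and use (A2):
$$\Big\langle v-v',\ \frac{z-v}{m}-(z'-v')\Big\rangle\ge0.$$
Taking $z'=q$ gives (1). For (2), take $z=z_k$, $m=m_k$ and $z'=u$. In the limit, $-\|u-T_1^Gu\|^2\ge0$. ∎

Fix weights $\mu_j>0$ with $\sum_j\mu_j=1$. Starting from any $t_0\in\mathcal H_1$, the scheme of [2], with its intermediate quantities named, is
$$\begin{cases}
x_n=t_n-\alpha_nFt_n,\\
e_n=(I-T^{G_2}_{m_n})\ell x_n,\qquad z_n=x_n-h\ell^*e_n,\qquad y_n=T^{G_1}_{m_n}z_n,\\
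t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_{j}\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n\text{ arbitrary}.
\end{cases}\tag{2.1}$$
We assume:

- (C1) $0<\gamma_n\le\gamma$ for a constant $\gamma<1$, $h>0$, and $h\vartheta<2$;
- (C2) $m_n>0$ and $\liminf m_n>0$;
- (C3) $\alpha_n\ge0$ and $\alpha_n\to0$;
- (C4) $\sum\alpha_n=\infty$;
- (C5) $F$ is $L$-Lipschitz;
- (C6) $\langle Fu-Fv,u-v\rangle\ge\Psi\|u-v\|^2$ for all $u,v$, where $\Psi>0$.

These follow from the conditions of [2], which require $\gamma_n<\frac12$ and $h\vartheta<1$. Vanishing resolvent parameters, excluded by (C2), are studied for related viscosity schemes in [16].

The additional conditions, with a constant $\eta\in[0,1)$, are:

- (H1) $\|w-q\|^2\le\|v-q\|^2+\eta\|v-w\|^2$ for all $j$, $v\in\mathcal D$, $w\in S_jv$ and $q\in\Pi$;
- (H2) each $I-S_j$ is demiclosed at $0$: if $v_k\rightharpoonup u$, $w_k\in S_jv_k$ and $v_k-w_k\to0$, then $u\in Fix(S_j)$;
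- (H3) $\alpha_n/\gamma_n\to0$;
- (H4) $\eta M<1$, where $\displaystyle M=\frac{2}{2-h\vartheta}+\frac1{1-\gamma}$.

**Remark 2.4.** These conditions relate to [2] as follows.

1. The definition of demicontractivity printed in [2] is
$$d(S_jv,q)^2\le\|v-q\|^2+\eta_j\,d(v,S_jv)^2\qquad(v\in\mathcal D,\ q\in Fix(S_j)). \tag{2.2}$$
For single-valued mappings it gives (H1) with $\eta=\max_j\eta_j$. For multivalued mappings it does not control an arbitrary selection. The usual definition has the Hausdorff distance between $S_jv$ and $S_jq$ on the left. Together with the endpoint condition $S_jq=\{q\}$ on $\Pi$, that definition gives (H1). Estimate (2.4) of [2] uses both the Hausdorff distance and the endpoint condition.
2. Condition (H2) is assumed in Lemmas 3.1–3.3 of [2], but omitted from the theorem.
3. The proofs in [2] divide null sequences by $\gamma_n$, treating $\gamma_n$ as bounded away from $0$. Condition (H3) is weaker.
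4. Estimate (2.4) of [2] omits the term containing $\eta$, and so treats the case $\eta=0$. In the parameter range of [2] we may take $\gamma=\frac12$, and then $M<4$. Thus (H4) is automatic there for every $\eta\le\frac14$.

Finally, the minimizer exists and is unique when $\Pi\ne\emptyset$. The inequality in (H1) is equivalent to
$$(1-\eta)\|v-w\|^2\le2\langle v-w,v-q\rangle,$$
which is affine in $q$. If $q\in\Omega$ satisfies all these inequalities, the choice $v=q$ gives $S_jq=\{q\}$, so $q\in\Pi$. Hence $\Pi$ is the intersection of $\Omega$ with closed half-spaces (compare [5, Proposition 2.6]), and is closed and convex. By (C5) and (C6), $P_\Pi(I-\lambda F)$ has Lipschitz constant at most $(1-2\lambda\Psi+\lambda^2L^2)^{1/2}<1$ for small $\lambda>0$. Its fixed point is the unique solution of (1.1), which we denote by $p$.

## 3. Strong Convergence Analysis

Throughout this section, Assumption 2.1 holds and $\Pi\neq\emptyset$. Define the residuals
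$$R_n=h(2-h\vartheta)\|e_n\|^2+\|z_n-y_n\|^2,\qquad \rho_n=R_n+(1-\gamma)\sum_j\mu_j\|x_n-w_n^{(j)}\|^2.$$

**Lemma 3.1.** *Assume (C1)–(C6) and (H1)–(H4), and put $\kappa=1-\eta M>0$. Then:*

1. *$\|t_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa\gamma_n\rho_n$ for all $n$.*
2. *If $\rho_n\to0$ and $x_n\rightharpoonup u$ along a subsequence, then $u\in\Pi$.*

*Proof.* (1) Lemma 2.3(1) gives $\langle z_n-y_n,y_n-p\rangle\ge0$ and $\langle e_n,\ell x_n-\ell p\rangle\ge\|e_n\|^2$. Hence
$$\|y_n-p\|^2+\|z_n-y_n\|^2\le\|z_n-p\|^2\le\|x_n-p\|^2-2h\|e_n\|^2+h^2\vartheta\|e_n\|^2,$$
that is,
$$\|y_n-p\|^2\le\|x_n-p\|^2-R_n. \tag{3.1}$$
Using the convexity of $\|\cdot\|^2$, and then (H1), (3.1) and $\gamma_n\le\gamma$, we get
$$\begin{aligned}
\|t_{n+1}-p\|^2&\le\sum_j\mu_j\Big[(1-\gamma_n)\|x_n-p\|^2+\gamma_n\|w_n^{(j)}-p\|^2-\gamma_n(1-\gamma_n)\|x_n-w_n^{(j)}\|^2\Big]\\
&\le\|x_n-p\|^2-\gamma_n\Big[\rho_n-\eta\sum_j\mu_j\|y_n-w_n^{(j)}\|^2\Big].
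\end{aligned}\tag{3.2}$$
Since $\|y_n-w_n^{(j)}\|\le h\sqrt\vartheta\,\|e_n\|+\|z_n-y_n\|+\|x_n-w_n^{(j)}\|$, the Cauchy–Schwarz inequality gives
$$\|y_n-w_n^{(j)}\|^2\le\Big(\frac{h\vartheta}{2-h\vartheta}+1+\frac1{1-\gamma}\Big)\Big(R_n+(1-\gamma)\|x_n-w_n^{(j)}\|^2\Big).$$
The first factor is $M$. So the last sum in (3.2) is at most $M\rho_n$, which proves (1).

(2) Along the subsequence, $e_n$, $x_n-z_n$, $z_n-y_n$ and $y_n-w_n^{(j)}$ tend to $0$. Thus $y_n\rightharpoonup u$ and $T^{G_2}_{m_n}\ell x_n=\ell x_n-e_n\rightharpoonup\ell u$. Lemma 2.3(2) gives $u\in\Omega$, and (H2) gives $u\in Fix(S_j)$ for every $j$. ∎

**Theorem 3.2.** *Suppose that Assumption 2.1, (C1)–(C6) and (H1)–(H4) hold, and that $\Pi\ne\emptyset$. Then every sequence $(t_n)$ generated by (2.1) converges strongly to the unique minimizer $p$ of $\Phi$ over $\Pi$.*

*Proof.* Put $a_n=\|t_n-p\|^2$, $s_n=\|x_n-p\|$ and $g_n=\|Ft_n\|$. Since $\|Ft_n-Fx_n\|\le L\alpha_ng_n$, condition (C6) gives
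$$\begin{aligned}
a_n&=s_n^2+2\alpha_n\langle Ft_n,x_n-p\rangle+\alpha_n^2g_n^2\\
&\ge s_n^2+2\alpha_n\big(\Psi s_n^2+\langle Fp,x_n-p\rangle\big)+\alpha_n^2(g_n^2-2Lg_ns_n).
\end{aligned}$$
The last term is at least $-\alpha_n^2L^2s_n^2$, and $\alpha_nL^2\le\Psi$ for large $n$. For such $n$, Lemma 3.1(1) yields
$$a_n-a_{n+1}\ge\alpha_n\big(\Psi s_n^2+2\langle Fp,x_n-p\rangle\big)+\kappa\gamma_n\rho_n. \tag{3.3}$$

Fix $\varepsilon>0$. We claim that, from some index $n_0$ on,
$$a_{n+1}\le\max\big\{\varepsilon,\ a_n-\tfrac12\Psi\varepsilon\alpha_n\big\}. \tag{3.4}$$
Suppose that this fails for infinitely many $n$. At these indices $s_n^2\ge a_{n+1}>\varepsilon$ and $a_n-a_{n+1}<\frac12\Psi\alpha_ns_n^2$. After discarding finitely many of them, we obtain from (3.3)
$$\alpha_n\Big[\tfrac12\Psi s_n^2+2\langle Fp,x_n-p\rangle\Big]+\kappa\gamma_n\rho_n<0. \tag{3.5}$$
The bracket must be negative, so $s_n\le4\|Fp\|/\Psi$ at these indices. Then (3.5) and (H3) give
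$$\kappa\rho_n\le2\|Fp\|\,s_n\,\alpha_n/\gamma_n\to0$$
along them. A further subsequence of $(x_n)$ converges weakly to some $u$, and $u\in\Pi$ by Lemma 3.1(2). As the bracket is negative and $s_n^2>\varepsilon$, we conclude that $\frac12\Psi\varepsilon+2\langle Fp,u-p\rangle\le0$. This contradicts (1.1) and proves the claim.

Iterating (3.4) gives
$$a_n\le\max\Big\{\varepsilon,\ a_{n_0}-\tfrac12\Psi\varepsilon\sum_{k=n_0}^{n-1}\alpha_k\Big\}.$$
By (C4), $a_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $t_n\to p$. ∎

Condition (H4) forces $\eta<\frac12$. The cause is that (2.1) evaluates $S_j$ at $y_n$ but averages the result with $x_n$. Averaging with $y_n$ instead admits every $\eta<1$.

**Corollary 3.3.** *Theorem 3.2 remains true if the last line of (2.1) is replaced by*
$$t_{n+1}=(1-\gamma_n)y_n+\gamma_n\sum_j\mu_jw_n^{(j)},\qquad w_n^{(j)}\in S_jy_n,$$
*and (H4) is replaced by $\gamma<1-\eta$.*

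*Proof.* Redefine $\kappa=1-\gamma-\eta$ and $\rho_n=R_n+\sum_j\mu_j\|y_n-w_n^{(j)}\|^2$. The first line of (3.2) holds with $y_n$ in place of $x_n$. By (H1), (3.1) and $\kappa\gamma_n\le1$,
$$\|t_{n+1}-p\|^2\le\|y_n-p\|^2-\kappa\gamma_n\sum_j\mu_j\|y_n-w_n^{(j)}\|^2\le\|x_n-p\|^2-\kappa\gamma_n\rho_n.$$
This is Lemma 3.1(1), and the proof of Lemma 3.1(2) is unchanged. The proof of Theorem 3.2 uses the last line of (2.1) only through that lemma. ∎

## 4. Examples and Results

In all examples, $\mathcal H_1=\mathcal H_2=\mathcal D=Q$, $\ell=I$, $m_n=1$ and $\alpha_n=1/(n+2)$. All the $S_j$ equal one mapping $S$, with a common selection $w_n$.

**Example 4.1.** Let the space be $\mathbb R$, and take $G_1=G_2=0$ and $h=\frac12$, so that $y_n=x_n$. Each case below satisfies every printed hypothesis of [2, Theorem 3.4], including (2.2) with constant $0$. With $\eta=0$, it also satisfies all of (H1)–(H4) except the one named.

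(a) *Condition (H1) cannot be deleted.* Take $\Phi(v)=v^2/2$, $\gamma_n=\frac25$ and $t_0=1$.

- If $Sv=\{0,2v\}$ and $w_n=2x_n$, then $\Pi=\{0\}$, but $t_n=(7/5)^n/(n+1)\to\infty$. The endpoint condition holds here.
- If $Sv=[0,1]$ and $w_n=1$, then $p=0$, but $t_n\ge\frac25$ for all $n$. Here $S$ is nonexpansive for the Hausdorff distance.

(b) *Condition (H2) cannot be deleted.* Let $Sv=\{(v+1)/2\}$ for $v>1$ and $Sv=\{0\}$ for $v\le1$, so that $\Pi=\{0\}$. Take $\Phi(v)=(v-2)^2/2$, $\gamma_n=\frac25$ and $t_0=2$. If $t_n>1$, then $x_n$, $w_n$ and $t_{n+1}$ all exceed $1$. Hence $t_n>1$ for all $n$.

(c) *Condition (H3) cannot be deleted.* Take $Sv=\{0\}$, $\Phi(v)=(v-1)^2/2$, $\gamma_n=1/(n+3)$ and $t_0=\frac12$. If $t_n=\frac12$, then
$$x_n=\frac{n+3}{2(n+2)},\qquad t_{n+1}=\frac{n+2}{n+3}\,x_n=\frac12.$$
Thus $t_n=\frac12$ for all $n$, whereas $\Pi=\{0\}$.

**Example 4.2.** *The bound in (H4) is sharp.* Let $h\in(0,2)$, $\gamma_n=\gamma\in(0,1)$ and $\eta\in(0,1)$ be any values with $\eta M>1$, where $\vartheta=1$. We construct data satisfying all the other hypotheses of Theorem 3.2 for which $(t_n)$ is unbounded.

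Regard $\mathbb C$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. For real $b\neq0$, the continuous bifunction $G^b(u,v)=\langle ibu,v-u\rangle$ satisfies (A1)–(A4), and its resolvent is $T_1^{G^b}z=z/(1+ib)$. For small $\delta>0$, put
$$G_1=G^{\delta},\qquad G_2=G^{\delta/(2-h)},\qquad Sv=\{(1-\beta)v\},$$
where
$$\beta=\frac2{1-\eta}\cdot\frac{ic}{1+ic},\qquad c=-\frac{(1-\eta)M\delta}{2}.$$
Then $\Pi=\{0\}$, and (H2) and (H3) hold. Since $2\operatorname{Re}\beta=(1-\eta)|\beta|^2$, condition (H1) holds with equality. Lemma 2.3(1) also holds with equality for both resolvents. Consequently, (3.1) and (3.2), whose derivations did not use (H4), are equalities.

All quantities in one step are fixed complex multiples of $x_n$. Up to errors $O(\delta^2)|x_n|$,
$$e_n=\frac{i\delta x_n}{2-h},\qquad z_n-y_n=i\delta x_n,\qquad y_n-w_n=-iM\delta x_n,\qquad x_n-w_n=-\frac{i\delta x_n}{1-\gamma}.$$
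The last relation follows from $x_n-w_n=he_n+(z_n-y_n)+(y_n-w_n)$. Hence $\rho_n=(M\delta^2+O(\delta^3))|x_n|^2$. Writing $t_{n+1}=\lambda x_n$, we find from (3.2) that
$$|\lambda|^2=1+\gamma M(\eta M-1)\delta^2+O(\delta^3).$$
Fix $\delta$ so small that $|\lambda|>1$. With $\Phi(v)=|v|^2/2$ and $t_0=1$, we obtain $t_n=\lambda^n/(n+1)$, which is unbounded.

**Remark 4.3.** If $h<1$ and $\gamma<\frac12$, Example 4.2 also satisfies every printed hypothesis of [2, Theorem 3.4]. Since $M>2$, it applies to every $\eta\in[\frac12,1)$. For such $\eta$, no admissible constant choice of $h$ and $\gamma$ makes (2.1) converge for all data, even among linear single-valued mappings of the plane. We make no claim about the borderline case $\eta M=1$.

## 5. Conclusions

The main theorem of [2] fails as printed, but its conclusion holds under (H1)–(H4), none of which can be deleted. After the descent estimate, the whole convergence argument is contained in (3.3)–(3.5). It requires neither upper semicontinuity of $G_2$ nor monotonicity of $(\alpha_n)$, both of which are used in [2]. For demicontractivity constants beyond the range of (H4), Corollary 3.3 gives a modified scheme that converges under (H1)–(H3) whenever $\gamma<1-\eta$.
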